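\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,boxedminipage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator*{\argmin}{argmin}

\newenvironment{algobox}[1]
{\begin{center}\begin{boxedminipage}{0.92\linewidth}
\begin{center}\textbf{\texttt{#1}}\end{center}
\begin{tabbing} ....\=....\=....\=....\= \+ \kill}
{\end{tabbing}\end{boxedminipage}\end{center}}

\title{Regularization Paths without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate regularization paths are usually computed by solving about
$1/\sqrt{\epsilon}$ problems and certifying each with a duality gap, at a cost
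of $n/\sqrt{\epsilon}$ gradient evaluations for $n$ smooth losses. We follow the
path with a pseudo-dual vector instead. For any strongly convex regularizer,
$\tilde O(n+\sqrt{n/\epsilon})$ evaluations then suffice for the entire path,
which is the worst-case cost of a single unregularized problem. If only the
average loss is convex, the bound is $\tilde O(n+n^{3/4}/\sqrt{\epsilon})$. We
prove that both bounds are optimal up to logarithmic factors, already in
dimension one.
\end{abstract}

\section{Introduction}

The right amount of regularization is rarely known in advance. One therefore
has to solve, for all values of $\lambda$, the problem
\[
\min_{w\in\reals^d} P_\lambda(w) := F(w)+\lambda\psi(w) ~, \qquad
F(w) := \frac1n\sum_{i=1}^n\phi_i(w) ~.
\]
We assume throughout that each $\phi_i$ is $L$-smooth, that $F$ is convex, and
that $\psi:\reals^d\to[0,\infty)$ is $1$-strongly convex with $\psi(0)=0$. The
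ridge and elastic net penalties are examples. We also assume that $F$ has a
minimizer $w^*$ with $\psi(w^*)\le R^2/2$. Write
\[
\err_\lambda(w) = P_\lambda(w)-\min P_\lambda ~, \qquad Q = LR^2/\epsilon ~,
\]
and fix $\lambda_{\min}\in[0,L/2]$. An \emph{$\epsilon$-path} is a map $\hat w$
such that $\err_\lambda(\hat w(\lambda))\le\epsilon$ for all
$\lambda>\lambda_{\min}$ simultaneously. The entire path corresponds to
$\lambda_{\min}=0$. We count evaluations of individual gradients
$\nabla\phi_i$. The parameters $L,R$, the values of $\psi$, and the proximal map
of $\psi$ are available to the algorithm.

Can the entire path be computed for the price of one fit? This was the promise
of the early homotopy methods \cite{efron,hastie}, but exact paths turned out to
have exponentially many pieces in the worst case \cite{gartner,mairal}.
Approximate paths need only about $1/\sqrt\epsilon$ pieces
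\cite{giesen,mairal,ndiaye}. The standard way to find them is to solve the
problem at one $\lambda$, use the duality gap to determine how far the solution
stays valid, and solve again. Each round reads all the data, so the total cost
is of order $n\sqrt Q$, however fast the solver is. In contrast, the complexity
of a single unregularized problem with convex losses is
$\tilde\Theta(n+\sqrt{nQ})$ in high dimension \cite{katyusha,woodworth}. The two
bounds differ by a factor of up to $\sqrt n$.

In this paper we close this gap. The complexity of computing an $\epsilon$-path
is $\tilde\Theta(n+\sqrt{nQ})$ for convex losses. When only $F$ is convex, the
complexity of the entire path is $\tilde\Theta(n+n^{3/4}\sqrt Q)$. Randomization
is essential, since deterministic algorithms need $\Omega(n\sqrt Q)$
evaluations.

Our analysis resembles that of the Dual-Free SDCA method of Shalev-Shwartz
\cite{dualfree}, whose terminology and non-convex setting we adopt. That
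method replaces dual variables by pseudo-dual vectors made of gradients, and
replaces the duality gap by a potential that adds a primal error to a
pseudo-dual error. Such a potential is never evaluated by the algorithm, and it
does not need convexity of individual losses. We show that a potential of this
kind can also absorb a change of $\lambda$ at every iteration. The resulting
perturbations telescope to the change in $\psi$, which is monotone along the
path. As a result, most of the path can be traversed without passing over the
data.

\paragraph{Related work:}
Giesen et al.\ \cite{giesen} bound the number of pieces of an approximate path
from above and below. Their lower bound concerns the size of a piecewise
constant output rather than the number of oracle calls. Zhu and Liu \cite{zhu}
follow the ridge path with $O(\epsilon^{-1/2})$ Newton steps or
$\tilde O(\epsilon^{-1})$ full gradient steps. Dong et al.\ \cite{dong} improve
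on grids when the path has several derivatives, which our assumptions do not
imply. We know of no earlier bound below $n\sqrt Q$ for our problem class.

Several of our tools have known origins. The update of the pseudo-dual vector is
the recursive estimator of SARAH \cite{sarah}, whose analysis also charges the
variance to the decrease of the step length. Variance reduction has been used to
follow other moving solutions, namely the inner maximizer of a minimax problem
\cite{sreda} and the minimizers of prefix sums \cite{continual}. The change of
regime at condition number $\sqrt n$ in Theorem~\ref{thm:nonconvex} also occurs
for finite-sum minimax problems \cite{zhou}. Our bisection rule is a form of the
sandwich algorithm \cite{rote}. The lower bound is a reduction from estimating
biases of coins, in the tradition of \cite{agarwal}; see \cite{peng} for recent
finite-sum lower bounds that hide a weak signal in many components.

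\section{Path Following without Duality}

For $\psi=\frac12\|\cdot\|^2$, Dual-Free SDCA keeps vectors
$\alpha_i\approx-\nabla\phi_i(w)$ together with the relation $w=\alpha/\lambda$,
where $\alpha$ is their average. The parameter $\lambda$ appears only in this
relation, so we may change it and keep the pseudo-dual vectors. However, if they
are refreshed one at a time, their average needs about $n$ steps to notice that
$w$ has moved. Our update amounts to shifting all of them by the change observed on one
random example. Only the average has to be stored.

The following procedure starts from a solution $x$ at $\lambda$, and goes half
of the way to $\lambda'$. Both $\lambda'<\lambda$ and $\lambda'>\lambda$ are
allowed.

\begin{algobox}{Sweep($\lambda,x,\lambda',\eta,m$)}
\textbf{Initialize:} $w^{(0)}=x$, ~$\alpha^{(0)}=-\nabla F(x)$,
 ~$\delta=\frac{\lambda-\lambda'}{2m}$, ~$\lambda_t=\lambda-t\delta$ \\
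\textbf{For} $t=1,\ldots,m$ \+ \\
$w^{(t)}=\argmin_w\big\{\lambda_t\psi(w)-w^\top\alpha^{(t-1)}
 +\frac1{2\eta}\|w-w^{(t-1)}\|^2\big\}$ \\
Draw a fresh uniform index $i\in[n]$ \\
$\alpha^{(t)}=\alpha^{(t-1)}-\big(\nabla\phi_i(w^{(t)})-\nabla\phi_i(w^{(t-1)})\big)$ \\
Set $\hat w(s)=w^{(t)}$ for all $s$ between $\lambda_{t-1}$ and $\lambda_t$
\end{algobox}

For the ridge penalty, the primal update reads
\[
w^{(t)}=\frac{1}{1+\eta\lambda_t}\,w^{(t-1)}
 +\frac{\eta\lambda_t}{1+\eta\lambda_t}\cdot\frac{\alpha^{(t-1)}}{\lambda_t} ~,
\]
so $w$ moves toward the point prescribed by the primal-dual relation.

Sweeps start from accurate solutions, which we call \emph{anchors}. We compute
anchors with the following known solvers.

\begin{fact}[Allen-Zhu \cite{katyushax,katyusha}]\label{fact:solver}
Let $\lambda>0$ and $\zeta\in(0,1/2]$. If each $\phi_i$ is $L$-smooth and $F$ is
convex, a point $x$ with $\E[\err_\lambda(x)]\le\zeta\,\err_\lambda(0)$ can be
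found with $O((n+n^{3/4}\sqrt{L/\lambda})\log(1/\zeta))$ gradient evaluations in
expectation. If each $\phi_i$ is also convex, then
$O((n+\sqrt{nL/\lambda})\log(1/\zeta))$ evaluations suffice.
\end{fact}

We measure the separation between a point $x$ at $\lambda$ and a point $y$ at
$\lambda'$ by the symmetric quantity
\[
\Gamma=(\lambda-\lambda')\,(\psi(y)-\psi(x)) ~.
\]
Computing it does not involve the data. The full algorithm treats each octave
$[\mu,2\mu]$ separately. It bisects until neighboring anchors have small
separation, and then sweeps between them.

\begin{algobox}{Dual-Free Path($\epsilon,p$)}
\textbf{Initialize:} $\ell=\ln(60Q^2/p)$, ~$\mu_0=\max\{\lambda_{\min},L/Q\}$ \\
\textbf{For} $\mu=\mu_0,2\mu_0,4\mu_0,\ldots$ as long as $\mu<LQ/2$ \+ \\
$\kappa=\max\{1,L/\mu\}$; ~$K=\kappa$ for convex losses and $K=\kappa^2$ otherwise \\
$\beta=\frac1{40\ell K}$, ~$\eta=\beta/\mu$, ~$\epsilon'=\beta\epsilon/32$,
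 ~$m=\lceil1280\,\ell n\rceil$ \\
$\bar\Gamma=\epsilon n/K$ if $n>K$, and $\bar\Gamma=\epsilon/2$ otherwise \\
Compute anchors at $\mu$ and $2\mu$ \\
\textbf{While} two adjacent anchors have $\Gamma>\bar\Gamma$ \+ \\
Compute an anchor at the midpoint of their parameters \- \\
\textbf{For} each pair of adjacent anchors $(\lambda,x)$, $(\lambda',y)$ \+ \\
\textbf{If} $n>K$, run \texttt{Sweep}$(\lambda,x,\lambda',\eta,m)$ and
 \texttt{Sweep}$(\lambda',y,\lambda,\eta,m)$ \\
\textbf{Else} set $\hat w(s)=x$ for all $s$ between $\lambda$ and $\lambda'$ \- \- \\
Above the last octave, set $\hat w=0$ \\
On $(\lambda_{\min},\mu_0)$, set $\hat w$ to the anchor at $\mu_0$
\end{algobox}

Each anchor is obtained from Fact~\ref{fact:solver} with
$\zeta=\epsilon'e^{-\ell}/(LR^2)$. The algorithm aborts if an octave asks for
more than
\begin{equation}\label{eqn:N}
N_\mu=2+6\sqrt{LR^2/(\kappa\bar\Gamma)}
\end{equation}
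anchors. We will see that this happens only if a solver has failed.

\section{Analysis}

Our first theorem covers convex losses. The guarantee holds for all $\lambda$ at
once, so $\lambda$ may be selected after inspecting the output, for instance on
a validation set.

\begin{theorem}\label{thm:convex}
Assume that each $\phi_i$ is $L$-smooth and convex. Let $Q\ge2$ and
$p\in(0,1)$. With probability at least $1-p$, Dual-Free Path returns an
$\epsilon$-path. Its expected number of gradient evaluations is
\[
O\Big(\big(n+\sqrt{nQ}\big)\,\log Q\,\log(Q/p)\Big) ~.
\]
\end{theorem}

The second theorem allows non-convex losses. Here the cost depends on how far
down the path is needed. We read $L/0$ as $\infty$.

\begin{theorem}\label{thm:nonconvex}
Assume that each $\phi_i$ is $L$-smooth and that $F$ is convex. Let $Q\ge2$ and
$p\in(0,1)$. With probability at least $1-p$, Dual-Free Path returns an
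$\epsilon$-path. Its expected number of gradient evaluations is
\[
O\Big(\Big(n+\min\big\{\sqrt{nL/\lambda_{\min}}\,,\,n^{3/4}\big\}\sqrt Q\Big)
 \log Q\,\log(Q/p)\Big) ~.
\]
\end{theorem}

The third theorem shows that only the logarithmic factors can be improved, even
with a stronger oracle.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds for all $n\ge1$,
$Q\ge5$ and $\lambda_{\min}\in[0,L/2]$. Let $d=1$ and $\psi(w)=w^2/2$, and let a
query $(i,w)$ return the value and all derivatives of $\phi_i$ at $w$. Suppose
that on every instance of a class, an algorithm makes at most $T$ queries in
expectation and returns an $\epsilon$-path with probability at least $2/3$.
\begin{enumerate}
\item[(a)] For the class of Theorem~\ref{thm:convex}, $T\ge c\,(n+\sqrt{nQ})$.
\item[(b)] For the class of Theorem~\ref{thm:nonconvex},
$T\ge c\,\big(n+\min\{\sqrt{nL/\lambda_{\min}},n^{3/4}\}\sqrt Q\big)$.
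\item[(c)] For either class, if the algorithm is deterministic then
$T\ge c\,n\sqrt Q$.
\end{enumerate}
\end{theorem}

The hard losses have large third derivatives, so the theorem does not exclude
faster methods for a specific analytic loss.

Penalties that are not strongly convex, such as the Lasso, the group Lasso and
the trace norm, can be handled by a reduction.

\begin{corollary}\label{cor:lasso}
Let $\|\cdot\|_\circ\ge\|\cdot\|$ be a norm with an available proximal map.
Assume that each $\phi_i$ is $L$-smooth and convex, that $\|w^*\|_\circ\le B$,
and that $Q_\circ:=LB^2/\epsilon\ge2$. With probability at least $1-p$, points
that are $2\epsilon$-optimal for $F+s\|\cdot\|_\circ$, for all $s>0$, can be
computed with $\tilde O(n+\sqrt n\,Q_\circ)$ gradient evaluations in
expectation.
\end{corollary}

A grid combined with an accelerated solver costs
$\tilde O(n\sqrt{Q_\circ}+\sqrt n\,Q_\circ)$ in this setting, so the corollary
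is an improvement when $n\gg Q_\circ$. We do not know whether it is optimal.

\subsection{Where the savings come from}

We describe the count informally, for convex losses and an octave with
$1\le L/\mu<n$. A grid must reduce the separation of adjacent anchors to
$\epsilon$, which takes $\sqrt{\mu R^2/\epsilon}$ anchors. A sweep of $m$ steps
between anchors at separation $\Gamma$ has error of order $\kappa\Gamma/m$, up
to a logarithm, at all intermediate parameters. This error does not depend on
$n$. A sweep of $n$ steps is no more expensive than an anchor, and it tolerates
a separation of $\epsilon n/\kappa$. The cost of the octave therefore drops to
\[
n\sqrt{\frac{\mu R^2}{\epsilon n/\kappa}}=\sqrt{nQ} ~,
\]
whatever the value of $\mu$. When $\kappa\ge n$, the grid is sparse enough for
an accelerated solver to attain the same bound.

\section{Proofs}

Strong convexity of $\psi$ gives $\|w^*\|\le R$. Since $\nabla F(w^*)=0$, it
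follows that
\begin{equation}\label{eqn:origin}
\|\nabla F(0)\|\le LR ~, \qquad \err_\lambda(0)\le F(0)-F(w^*)\le LR^2/2 ~.
\end{equation}
We use two standard facts. If $f$ is $\mu$-strongly convex and
$z\in\partial f(w)$, then $f(w)-\min f\le\|z\|^2/(2\mu)$. If $f$ is convex and
$L$-smooth, then its gradient is co-coercive:
\begin{equation}\label{eqn:coco}
\|\nabla f(w)-\nabla f(w')\|^2\le L\,(\nabla f(w)-\nabla f(w'))^\top(w-w') ~.
\end{equation}
The next lemma is our means of comparing different values of $\lambda$.

\begin{lemma}\label{lem:two}
Let $\lambda,\lambda'>0$ and $x,y\in\reals^d$. Put
$\Gamma=(\lambda-\lambda')(\psi(y)-\psi(x))$ and
$a=\err_\lambda(x)+\err_{\lambda'}(y)$. Then $\Gamma\ge-a$. Moreover, for every
$s$ between $\lambda$ and $\lambda'$, both $\err_s(x)$ and $\err_s(y)$ are at
most $a+\max\{\Gamma,0\}$.
\end{lemma}
\begin{proof}
Expanding the definitions gives $\err_{\lambda'}(x)+\err_\lambda(y)=a+\Gamma$.
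Both terms on the left are non-negative. This proves the first claim, and the
second for $s\in\{\lambda,\lambda'\}$. The function $s\mapsto\min P_s$ is
concave, so $s\mapsto\err_s(w)$ is convex for every $w$ and attains its maximum
at an endpoint.
\end{proof}

\paragraph{Evolution of the potentials.}
Consider a call to \texttt{Sweep} in the octave $[\mu,2\mu]$. Let
$\tau=\beta K=1/(40\ell)$. Then $\beta\le\tau\le1/40$ and
$\eta L\le\beta\kappa\le\tau$. For $t\ge1$, with $i$ the index of round $t$,
define
\begin{align*}
v_t&=(w^{(t)}-w^{(t-1)})/\eta ~, &
e_t&=\alpha^{(t-1)}+\nabla F(w^{(t-1)}) ~,\\
g_t&=\nabla\phi_i(w^{(t)})-\nabla\phi_i(w^{(t-1)}) ~, &
\bar g_t&=\nabla F(w^{(t)})-\nabla F(w^{(t-1)}) ~,
\end{align*}
and $d_t=\bar g_t-g_t$. Let $\E_t$ denote expectation over the index of round
$t$, given the past. The vectors $w^{(t)},v_t,e_t,\bar g_t$ are determined
before this index is drawn. We have $\E_t[d_t]=0$, $e_1=0$ and
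$e_{t+1}=e_t+d_t$. We track three quantities:
\[
A_t=\|e_t\|^2 ~, \qquad B_t=\|v_t\|^2 ~, \qquad
W_t=\frac{2\delta}{\eta}\big(\psi(w^{(t)})-\psi(x)\big) ~.
\]
The optimality condition for $w^{(t)}$ states that
\begin{equation}\label{eqn:opt}
v_t=\alpha^{(t-1)}-\lambda_t\xi_t \qquad\text{for some }
\xi_t\in\partial\psi(w^{(t)}) ~.
\end{equation}
Thus $A_t$ is the error of the pseudo-dual vector, and $B_t$ is the violation of
the primal-dual relation. Together they control the sub-optimality. Indeed,
$\nabla F(w^{(t)})+\lambda_t\xi_t=e_t+\bar g_t-v_t$ is a subgradient of
$P_{\lambda_t}$ at $w^{(t)}$, and \eqref{eqn:coco} applied to $F$ gives
$\|v_t-\bar g_t\|\le\|v_t\|$. Hence
\begin{equation}\label{eqn:err}
\err_{\lambda_t}(w^{(t)})\le\frac{(\|e_t\|+\|v_t\|)^2}{2\mu}
\le\frac{A_t+B_t}{\mu} ~.
\end{equation}

To see how $B_t$ evolves, subtract two consecutive instances of \eqref{eqn:opt}:
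\begin{equation}\label{eqn:vevo}
v_{t+1}=v_t-g_t-(\lambda_{t+1}\xi_{t+1}-\lambda_t\xi_t) ~.
\end{equation}
Let $u=\eta v_{t+1}$ and $\omega=\psi(w^{(t+1)})-\psi(w^{(t)})$. By strong
convexity, $\xi_{t+1}^\top u\ge\omega+\frac12\|u\|^2$ and
$\xi_t^\top u\le\omega-\frac12\|u\|^2$. Since $\lambda_t-\lambda_{t+1}=\delta$
and both parameters are at least $\mu$,
\[
(\lambda_{t+1}\xi_{t+1}-\lambda_t\xi_t)^\top v_{t+1}
\ge-\frac{\delta\omega}{\eta}+\beta B_{t+1} ~.
\]
Take the inner product of \eqref{eqn:vevo} with $2v_{t+1}$, and use
$2(v_t-g_t)^\top v_{t+1}\le\|v_t-g_t\|^2+B_{t+1}$. This yields
\begin{equation}\label{eqn:Bevo}
(1+2\beta)B_{t+1}\le\|v_t-g_t\|^2+W_{t+1}-W_t ~.
\end{equation}
The motion of $\lambda$ enters only through the telescoping term. We therefore
work with the potential
\[
C_t=A_t+(1+2\beta)B_t-W_t ~.
\]
By \eqref{eqn:Bevo} and $A_{t+1}=A_t+2e_t^\top d_t+\|d_t\|^2$,
\begin{equation}\label{eqn:Cevo}
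C_{t+1}-C_t\le Y_t-2D_t ~,
\end{equation}
where
\[
Y_t=2(e_t+v_t)^\top d_t+\|d_t\|^2+\|g_t\|^2 ~, \qquad
D_t=v_t^\top\bar g_t+\beta B_t ~.
\]
Both terms of $D_t$ are non-negative, the first by convexity of $F$. As in
\cite{dualfree}, the convex and non-convex cases differ only in how the variance
is bounded. In Sections~\ref{sec:nonconvex} and~\ref{sec:convex} we verify, for
the respective values of $K$, that
\begin{equation}\label{eqn:var}
\E_t\|g_t\|^2\le\tau D_t ~.
\end{equation}

\begin{lemma}\label{lem:sweep}
Assume \eqref{eqn:var} and $n>K$. Suppose that $\err_\lambda(x)\le\epsilon'$,
$\err_{\lambda'}(y)\le\epsilon'$ and $\Gamma\le\bar\Gamma$. With probability at
least $1-e^{-\ell}$, \texttt{Sweep}$(\lambda,x,\lambda',\eta,m)$ satisfies
$\err_s(\hat w(s))\le\epsilon$ for all $s$ between $\lambda$ and
$(\lambda+\lambda')/2$.
\end{lemma}
\begin{proof}
Let $\rho^2=\mu\epsilon/4$.

\emph{The potential starts small.} The first step uses the exact gradient.
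Smoothness of $F$, strong convexity of $\psi$ and \eqref{eqn:opt} give
\[
P_{\lambda_1}(x)-P_{\lambda_1}(w^{(1)})
\ge\eta\Big(1-\frac{\eta L}2+\frac\beta2\Big)B_1
\ge\frac\eta2(1+2\beta)B_1 ~.
\]
The left-hand side equals $P_\lambda(x)-P_\lambda(w^{(1)})+\frac\eta2W_1$, which
is at most $\epsilon'+\frac\eta2W_1$. Since $A_1=0$, we get
$C_1\le2\epsilon'/\eta=\rho^2/4$.

\emph{The far anchor controls $W_t$.} Apply Lemma~\ref{lem:two} to
$(\lambda_t,w^{(t)})$ and $(\lambda',y)$. As
$\lambda_t-\lambda'=(2m-t)\delta$ and $2m-t\ge m$,
\[
\delta\big(\psi(w^{(t)})-\psi(y)\big)
\le\frac{\err_{\lambda_t}(w^{(t)})+\epsilon'}{m} ~.
\]
In addition, $\delta(\psi(y)-\psi(x))=\Gamma/(2m)$. The parameters satisfy
$\beta m\ge32\bar\Gamma/\epsilon\ge32$ and $2\epsilon'\le\bar\Gamma$. Using
\eqref{eqn:err}, we obtain for every $1\le t\le m$ that
\begin{equation}\label{eqn:W}
W_t\le\frac{\mu(\bar\Gamma+2\epsilon')+2(A_t+B_t)}{\beta m}
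\le\frac{\rho^2}4+\frac{A_t+B_t}{16} ~.
\end{equation}
Consequently $C_t\ge\frac{15}{16}(A_t+B_t)-\rho^2/4$, and so
\begin{equation}\label{eqn:imply}
C_t<\rho^2/2 \quad\Longrightarrow\quad A_t+B_t\le\rho^2 ~.
\end{equation}

\emph{The potential stays small.} Suppose that $C_t<\rho^2/2$. By
\eqref{eqn:imply} and smoothness, $\|e_t+v_t\|\le\sqrt2\rho$,
$\|g_t\|\le\tau\rho$ and $\|d_t\|\le2\tau\rho$. Therefore,
\[
|Y_t|\le3\rho\|d_t\|+\tau\rho\|g_t\|\le7\tau\rho^2 ~.
\]
From $\E_t\|d_t\|^2\le\E_t\|g_t\|^2\le\tau D_t$ we get $\E_t[Y_t]\le2\tau D_t$
and, by Minkowski's inequality,
\[
\E_t[Y_t^2]\le(3+\tau)^2\rho^2\tau D_t\le10\tau\rho^2D_t ~.
\]
Set $\theta=1/(10\tau\rho^2)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E_t\big[e^{\theta Y_t}\big]\le1+2\tau\theta D_t+\theta D_t\le e^{2\theta D_t} ~.
\]
By \eqref{eqn:Cevo}, $\E_t[e^{\theta C_{t+1}}]\le e^{\theta C_t}$. Hence
$e^{\theta C_t}$, stopped when $C_t$ first reaches $\rho^2/2$, is a
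non-negative supermartingale. Markov's inequality for the stopped process gives
\[
\Pr\big[\exists t\le m: C_t\ge\rho^2/2\big]\le e^{-\theta\rho^2/4}=e^{-\ell} ~.
\]

\emph{Conclusion.} Suppose that $C_t<\rho^2/2$ for all $1\le t\le m$. By
\eqref{eqn:imply} and \eqref{eqn:err},
$\err_{\lambda_t}(w^{(t)})\le\epsilon/4$. By \eqref{eqn:W} and $W_t\ge-C_t$, we
have $|W_t|\le\rho^2/2$. Both bounds also hold for $t=0$. The separation of
consecutive iterates is therefore
\[
\delta\big(\psi(w^{(t)})-\psi(w^{(t-1)})\big)=\frac\eta2(W_t-W_{t-1})
\le\frac{\eta\rho^2}2=\frac{\beta\epsilon}8 ~.
\]
Lemma~\ref{lem:two} now gives $\err_s(w^{(t)})\le\epsilon$ for all $s$ between
$\lambda_{t-1}$ and $\lambda_t$.
\end{proof}

\paragraph{The anchors.}
Call an anchor \emph{accurate} if its error is at most $\epsilon'$.

\begin{lemma}\label{lem:count}
As long as all anchors computed in an octave are accurate, the number of anchors
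requested in it is at most $N_\mu$.
\end{lemma}
\begin{proof}
Let $x$ be the anchor at $\mu$, and let
$G=LR^2/\kappa=\min\{\mu,L\}R^2$. Note that $G\ge\epsilon$. Compare $P_\mu(x)$
with $P_\mu(w^*)$ and with $P_\mu(0)$, using $F(x)\ge F(w^*)$ and
\eqref{eqn:origin}. This gives $\mu\psi(x)\le G/2+\epsilon'\le G$.

Fix $k\ge0$, and suppose that $J\ge1$ intervals of length $h=2^{-k}\mu$ have
been selected for bisection so far. Their endpoints divide the octave into these
$J$ intervals and at most $J+1$ others, each of length at least $h$. Follow the
values of $\psi$ at the corresponding anchors from $2\mu$ down to $\mu$. The
total increase is at most $G/\mu$. A selected interval contributes more than
$\bar\Gamma/h$. By Lemma~\ref{lem:two}, any other interval contributes at least
$-2\epsilon'/h$. As $4\epsilon'\le\bar\Gamma/2$,
\[
2^{-k}G\ge J\bar\Gamma-2(J+1)\epsilon'\ge J\bar\Gamma/2 ~.
\]
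With $z=\sqrt{2G/\bar\Gamma}$, we conclude that $J\le\min\{2^k,z^2/2^k\}$.
Summing over $k$, there are at most $4z\le6\sqrt{G/\bar\Gamma}$ bisections.
\end{proof}

\begin{lemma}\label{lem:main}
Assume \eqref{eqn:var}. Dual-Free Path returns an $\epsilon$-path with
probability at least $1-p$. It visits at most $2\log_2Q$ octaves, and the
expected cost of an octave is $O(\ell S_\mu N_\mu)$. Here
$S_\mu=n+\sqrt{n\kappa}$ for convex losses and $S_\mu=n+n^{3/4}\sqrt\kappa$
otherwise.
\end{lemma}
\begin{proof}
Every octave has $L/Q\le\mu<LQ/2$. This bounds the number of octaves, and shows
that $\kappa\le Q$ and $K\le Q^2$. Thus $\log(1/\zeta)=O(\ell)$, and an anchor
costs $O(\ell S_\mu)$ in expectation. A sweep costs $n+2m=O(\ell n)$. The abort
rule allows at most $N_\mu$ anchors and $2N_\mu$ sweeps, which proves the bound
on the cost.

By \eqref{eqn:origin} and Markov's inequality, each anchor is inaccurate with
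probability at most $e^{-\ell}$, given the past. By Lemma~\ref{lem:sweep}, the
same bound holds for the failure of a sweep between accurate anchors. Since
$N_\mu\le2+6\sqrt{2Q}\le10\sqrt Q$, there are at most
$60\sqrt Q\log_2Q\le60Q^2$ anchors and sweeps in total. With probability at
least $1-p$, none of them fails.

On this event the algorithm does not abort, by Lemma~\ref{lem:count}. Octaves
with $n>K$ are covered by the sweeps. In the other octaves, Lemma~\ref{lem:two}
bounds the error by $2\epsilon'+\epsilon/2\le\epsilon$. Above the last octave we
have $\lambda\ge LQ/2$. Since $0\in\partial\psi(0)$, it follows that
$\err_\lambda(0)\le\|\nabla F(0)\|^2/(2\lambda)\le\epsilon$. Finally, if
$\lambda_{\min}<\lambda<\mu_0$ then $\mu_0=\epsilon/R^2$, and the anchor $x$ at
$\mu_0$ satisfies
\[
P_\lambda(x)\le P_{\mu_0}(x)\le P_{\mu_0}(w^*)+\epsilon'
\le F(w^*)+\epsilon\le\min P_\lambda+\epsilon ~. \qedhere
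\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonconvex}}\label{sec:nonconvex}

Here $K=\kappa^2$. Smoothness of the individual losses gives
\[
\|g_t\|^2\le\eta^2L^2B_t\le\beta\kappa^2\cdot\beta B_t\le\tau D_t ~,
\]
which is \eqref{eqn:var}. By Lemma~\ref{lem:main}, it remains to bound
$S_\mu N_\mu$.

If $n>\kappa^2$, then $S_\mu\le2n$ and $N_\mu=2+6\sqrt{\kappa Q/n}$. The product
is $O(n+\sqrt{n\kappa Q})$. If $n\le\kappa^2$, then
$S_\mu\le2n^{3/4}\sqrt\kappa$, and $N_\mu=O(\sqrt{Q/\kappa})$ because
$\kappa\le Q$. The product is $O(n^{3/4}\sqrt Q)$. In both cases,
\[
S_\mu N_\mu=O\big(n+\min\{\sqrt{n\kappa},n^{3/4}\}\sqrt Q\big) ~,
\]
and the theorem follows from $\kappa\le L/\lambda_{\min}$.

\subsection{Proof of Theorem~\ref{thm:convex}}\label{sec:convex}

Here $K=\kappa$, and we charge the variance to the other term of $D_t$. Applying
\eqref{eqn:coco} to each $\phi_i$ gives $\|g_t\|^2\le\eta L\,v_t^\top g_t$.
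Hence,
\[
\E_t\|g_t\|^2\le\eta L\,v_t^\top\bar g_t\le\tau D_t ~,
\]
which is \eqref{eqn:var}. If $n>\kappa$, then $S_\mu\le2n$ and
$N_\mu=2+6\sqrt{Q/n}$. If $n\le\kappa$, then $S_\mu\le2\sqrt{n\kappa}$ and
$N_\mu=O(\sqrt{Q/\kappa})$. In both cases $S_\mu N_\mu=O(n+\sqrt{nQ})$, and
Lemma~\ref{lem:main} completes the proof.

\subsection{Proof of Corollary~\ref{cor:lasso}}

Let $a=BQ_\circ/4$ and $\psi(w)=a\|w\|_\circ+\frac12\|w\|^2$. Then
$\psi(w^*)\le B^2Q_\circ/2$, so Theorem~\ref{thm:convex} applies with
$Q=Q_\circ^2$ and $\lambda_{\min}=0$. Given $s>0$, set $\lambda=s/a$ and return
$\hat w(\lambda)$. Let $z$ minimize $F+s\|\cdot\|_\circ$. Comparing $z$ with
$w^*$ and with $0$ gives $\|z\|_\circ\le B$ and $s\|z\|_\circ\le LB^2/2$.
Therefore $\frac\lambda2\|z\|^2\le LB^3/(4a)=\epsilon$, and
\[
F(\hat w(\lambda))+s\|\hat w(\lambda)\|_\circ\le P_\lambda(\hat w(\lambda))
\le P_\lambda(z)+\epsilon\le F(z)+s\|z\|_\circ+2\epsilon ~.
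\]

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that $T\ge n/36$. Draw $I\in[n]$ and $\sigma\in\{\pm1\}$
uniformly, and let
\[
\phi_i(w)=\tfrac L2w^2-\mathbf 1[i=I]\,\sigma nLRw ~.
\]
These losses are convex and $L$-smooth, and $w^*=\sigma R$. If $\sigma w\le0$
then $\err_L(w)\ge LR^2/4>\epsilon$, so an $\epsilon$-path reveals $\sigma$.
Until index $I$ is queried, the answers do not depend on $(I,\sigma)$. To succeed
with probability $2/3$, the algorithm must therefore query $I$ with probability
at least $1/3$. It does so within its first $\lfloor n/6\rfloor$ queries with
probability at most $1/6$. Hence $T\ge n/36$.

\paragraph{Hiding signs along the path.}
Fix an infinitely differentiable function $b$, supported in
$(-\frac12,\frac12)$, with $|b''|\le1$ and $c_0:=b'(0)>0$. For parameters
$\gamma\in(0,1]$ and $0<\mu\le L/2$ with $\mu\ge\lambda_{\min}$, let
\[
\kappa=L/\mu ~, \qquad M=\big\lfloor c_0\gamma\sqrt{\kappa Q}/72\big\rfloor ~.
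\]
In each part of the theorem we will choose $\gamma,\mu$ and prove that
$T=\Omega(nM)$. Together with $T\ge n/36$, this gives
\begin{equation}\label{eqn:goal}
T=\Omega\big(n+n\gamma\sqrt{\kappa Q}\big) ~.
\end{equation}
We may assume that $M\ge1$. Divide $[R/3,R/2]$ into $M$ cells of width
$r=R/(6M)$, with centers $z_1,\ldots,z_M$. Given a matrix
$(s_{ij})\in[-1,1]^{n\times M}$ whose column means satisfy
$|\bar s_j|\le2\mu/L$, define
\[
\phi_i(w)=\frac\mu2(w-R)^2+\frac L4\sum_{j=1}^Ms_{ij}\,r^2\,
b\Big(\frac{w-z_j}r\Big) ~.
\]
The bumps have disjoint supports. Thus $|\phi_i''|\le L$ and
$F''\in[\mu/2,3\mu/2]$, and $F$ is minimized at $w^*=R$. If $\mu=L/2$, each
$\phi_i$ is convex. Any query can be answered by reading at most one entry of
the matrix.

Let $\nu_j=\mu(R-z_j)/z_j$, which lies in $(\mu,2\mu)$. The function
$P_{\nu_j}$ is convex and $4\mu$-smooth, and
$P_{\nu_j}'(z_j)=Lc_0r\bar s_j/4$. If $|\bar s_j|\ge\gamma$, a gradient step
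from $z_j$ shows that
\[
\err_{\nu_j}(z_j)\ge\frac{(Lc_0r\gamma/4)^2}{8\mu}
=\frac{c_0^2\gamma^2\kappa Q}{4608\,M^2}\,\epsilon>\epsilon ~.
\]
By convexity, every $w$ with $\bar s_j(w-z_j)\ge0$ has at least this error.
Therefore, any $\epsilon$-path satisfies
\begin{equation}\label{eqn:sign}
\mathrm{sign}\big(z_j-\hat w(\nu_j)\big)=\mathrm{sign}(\bar s_j)
\qquad\text{whenever } |\bar s_j|\ge\gamma ~.
\end{equation}

\paragraph{Parts (a) and (b).}
Let $k$ be the smallest integer that is at least $\sqrt n$ and has the parity of
$n$. Then $k\le\min\{n,3\sqrt n\}$. Set $\gamma=k/n$. Take $\mu=L/2$ for part
(a), and $\mu=\max\{\lambda_{\min},\gamma L/2\}$ for part (b). Draw the columns
independently as follows. Choose a uniform sign $\sigma_j$, and then a uniform
vector in $\{\pm1\}^n$ with sum $\sigma_jk$. In both parts
$|\bar s_j|=\gamma\le2\mu/L$, as required.

Let $q=\lfloor n/1200\rfloor$. We claim that a test that reads at most $q$
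entries of column $j$ finds $\sigma_j$ with probability at most $7/12$. The
other columns carry no information on $\sigma_j$, so the claim is clear if
$q=0$. Otherwise $n\ge1200$ and $k\le n/10$. After $t<q$ entries with sum $h$
have been read, any unread entry equals $+1$ with probability
\[
\frac12+\frac{\sigma_jk-h}{2(n-t)}\in\Big[\frac14,\frac34\Big] ~.
\]
The two possible values differ by $k/(n-t)$. The Kullback--Leibler divergence
between Bernoulli laws with means $a$ and $a'$ is at most
$(a-a')^2/(a'(1-a'))$. Each entry therefore contributes at most
$\frac{16}3k^2/(n-t)^2\le50/n$. By the chain rule, the divergence between the
two laws of the transcript is at most $1/24$. By Pinsker's inequality, their
total variation distance is less than $1/6$, which proves the claim.

Now run the algorithm, interrupt it if it asks for more than $q$ entries of
column $j$, and otherwise guess $\sigma_j$ using \eqref{eqn:sign}. By the claim,
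the interruption has probability at least $2/3-7/12=1/12$. Summing over $j$,
\[
T\ge M(q+1)/12\ge nM/14400 ~.
\]
Since $n\gamma\ge\sqrt n$, \eqref{eqn:goal} gives
$T=\Omega(n+\sqrt{n\kappa Q})$. In part (a) we have $\kappa=2$. In part (b) we
have $\kappa\ge\min\{L/\lambda_{\min},\frac23\sqrt n\}$. Both parts follow.

\paragraph{Part (c).}
Take $\mu=L/2$ and $\gamma=1/2$, and run the algorithm on the zero matrix. If it
makes fewer than $nM/2$ queries, some column $j$ has at least $n/2$ unread
entries. Set all of them to $+1$, or all of them to $-1$. We obtain two convex
instances, with $\bar s_j\ge1/2$ and $\bar s_j\le-1/2$, on which the algorithm
returns the same path. This contradicts \eqref{eqn:sign}. Hence $T\ge nM/2$, and
\eqref{eqn:goal} gives $T=\Omega(n\sqrt Q)$.

\end{document}
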